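# Optimal prefactor exponent for exponential synchronization of the high-dimensional Kuramoto model on a hemisphere under strongly connected digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a digraph with a spanning tree, identical high-dimensional Kuramoto oscillators starting in an open hemisphere synchronize at every exponential rate $\gamma<\lambda$, where $\lambda$ is the smallest real part of the nonzero Laplacian eigenvalues. In this paper, the factor in front of the exponential is studied as the margin $\delta$ of the initial states inside the hemisphere tends to zero. For strongly connected digraphs, the infimum of the exponents $\kappa$ such that the errors are bounded by $C\delta^{-\kappa}\mathrm e^{-\gamma t}$ in all dimensions is proved to be $\gamma/\mu_*$. Here $\mu_*$ is a Lyapunov exponent attached to the matrix Riccati equation of the errors. A total error function that decreases on the whole hemisphere shows that $\mu_*$ is at least half the spectral gap of the symmetrized Laplacian. Under detailed balance, the bound $C\delta^{-1}\mathrm e^{-\lambda t}$ holds, and its exponent is optimal for vertex-transitive undirected graphs. In contrast, $\lambda/\mu_*$ is unbounded over strongly connected digraphs, and no exponent works for all of them, even on the circle. Finally, bounds are obtained for digraphs admitting spanning trees.

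## 1. Introduction

The Kuramoto model [1] is a standard description of synchronization in oscillator networks. Its extension to spheres appears in the study of swarms [2] and of quantum oscillators [3]. For $m\ge2$ identical oscillators, with the gain absorbed in the weights, it takes the form

$$\dot r_i=\sum_{j=1}^m a_{ij}\big(r_j-(r_i^{\mathrm T}r_j)r_i\big),\qquad i=1,\dots,m,\tag{1}$$

where each $r_i$ is a unit vector in $\mathbf R^n$, $n\ge2$, and $A=(a_{ij})$ is the nonnegative adjacency matrix of a digraph $\mathcal G$. The classical model is the case $n=2$.

Suppose that $\mathcal G$ has a spanning tree and that the *margin*

$$\delta=\max_{\|v\|=1}\min_i v^{\mathrm T}r_i(0)$$

is positive, which means that the initial states lie in an open hemisphere. In [4], synchronization is proved under these conditions; see also [5]. In [6], Zhang and Zhu derive a matrix Riccati differential equation for the errors and use a total error function to obtain

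$$d(t):=\max_{i,j}\|r_i(t)-r_j(t)\|\le \alpha(r(0))\,\mathrm e^{-\gamma t}\tag{2}$$

for some $\gamma>0$. In [7], the supremum of the possible rates is identified as the smallest real part $\lambda$ of the nonzero Laplacian eigenvalues.

However, these results do not estimate the prefactor $\alpha(r(0))$. The total error function of [6] is shown to decrease only near synchronization, so the prefactor contains the unknown time needed to get there. Explicit estimates are available in other settings. For symmetric coupling on the circle, [8] gives a rate that tends to zero with $\delta$. General digraphs on a half circle are treated in [9], and quantitative estimates for the all-to-all mean-field model are given in [10]. Outside the hemisphere, almost global synchronization holds for connected undirected graphs and $n\ge3$ [11], while a discrete-time version can fail under digraphs [12].

Two oscillators suggest what the prefactor should be. If their angle is $2\psi$, then $\tan\psi(t)=\mathrm e^{-\lambda t}\tan\psi(0)$ and $\delta=\cos\psi(0)$, so the prefactor is of order $1/\delta$. It is natural to ask whether this is true for every network and, if not, which power of $1/\delta$ is the right one. This question does not appear to have been considered.

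In this paper, the following answers are obtained for bounds $d(t)\le C\delta^{-\kappa}\mathrm e^{-\gamma t}$ that are uniform in the dimension and the initial states.

- For a strongly connected digraph and $0<\gamma<\lambda$, the infimum of the possible $\kappa$ is exactly $\gamma/\mu_*$. The number $\mu_*$ is determined by the solutions of the Riccati equation that never synchronize. It is at least half the gap of the symmetrized Laplacian (Theorem 3.2).
- The ratio $\lambda/\mu_*$ can be arbitrarily large, and this is already visible on the circle (Theorem 3.3).
- For strongly connected digraphs with detailed balance, including connected undirected graphs, the two-oscillator bound $C\delta^{-1}\mathrm e^{-\lambda t}$ holds (Theorem 3.4).
- For a digraph with a spanning tree and $\gamma<\lambda$, only the root component can force an exponent larger than one (Theorem 3.5).

Section 2 contains the preliminaries and states the problem. The main results are proved in Section 3. Section 4 works out three examples, and Section 5 concludes the paper.

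## 2. Preliminaries and Problem Statement

Let $a_{ii}=0$, and let $L=\mathrm{diag}(A\mathbf 1)-A$ be the Laplacian. The digraph is always assumed to have a spanning tree. Then zero is a simple eigenvalue of $L$, and there is a unique $\beta\ge0$ with $\beta^{\mathrm T}L=0$ and $\beta^{\mathrm T}\mathbf 1=1$. Inequalities between vectors or matrices are entrywise. Positive constants $c,C$ may depend on $A$ and on the chosen rates and thresholds, but not on $n$, $t$ or the initial states.

If $\mathcal G$ is strongly connected, then $\hat\beta=\min_i\beta_i>0$. In this case put $\langle x,y\rangle=\sum_i\beta_ix_iy_i$ and

$$\lambda_s=\min_{\beta^{\mathrm T}x=0,\ x\ne0}\frac{\langle x,Lx\rangle}{\langle x,x\rangle},\qquad \langle x,Lx\rangle=\frac12\sum_{i,j}\beta_ia_{ij}(x_i-x_j)^2.\tag{3}$$

This is the gap of the symmetrized Laplacian, and $0<\lambda_s\le\lambda$. A strongly connected digraph is *detailed balanced* if $\beta_ia_{ij}=\beta_ja_{ji}$ for all $i,j$. Then $L$ is self-adjoint for $\langle\cdot,\cdot\rangle$, and $\lambda_s=\lambda$.

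Following [6], let $E=(e_{ij})$, where $e_{ij}=1-r_i^{\mathrm T}r_j=\frac12\|r_i-r_j\|^2$, and let

$$\alpha_i(E)=\sum_la_{il}e_{il},\qquad \Lambda(E)=\mathrm{diag}(\alpha(E)),\qquad V(E)=\tfrac12\beta^{\mathrm T}E\beta .$$

Write $M(E)=\Lambda(E)-L$, and let $R$ be the matrix with rows $r_i^{\mathrm T}$. Then (1) and the Riccati equation of [6] read

$$\dot R=M(E)R,\tag{4}$$

$$\dot E=M(E)E+EM(E)^{\mathrm T}-\alpha(E)\mathbf 1^{\mathrm T}-\mathbf 1\alpha(E)^{\mathrm T}.\tag{5}$$

Equation (5) does not contain $n$. It defines a flow on the compact set $\mathcal K$ of matrices $E$ for which $\mathbf 1\mathbf 1^{\mathrm T}-E$ is positive semidefinite with unit diagonal.

For a unit vector $v$, the *heights* $h_i=v^{\mathrm T}r_i$ satisfy

$$\dot h=M(E(t))h.\tag{6}$$

Denote by $\Phi_E(t)$ the fundamental matrix of (6) with $E(0)=E$ and $\Phi_E(0)=I$. The off-diagonal entries of $M(E)$ are nonnegative. Hence, for $t\ge0$, the fundamental matrix is nonnegative and increases with the diagonal entries. With $D=\max_i\sum_ja_{ij}$, this gives

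$$\mathrm e^{-tL}\le\Phi_E(t)\le \mathrm e^{2Dt}\mathrm e^{-tL}.\tag{7}$$

Since $\mathrm e^{-tL}$ is stochastic, the smallest entry of a positive solution of (6) is nondecreasing.

**Definition 2.1.** A number $\kappa\ge0$ is *admissible at the rate* $\gamma>0$ if there is $C$ such that

$$d(t)\le C\delta^{-\kappa}\mathrm e^{-\gamma t}\qquad\forall\,t\ge0\tag{8}$$

for all $n$ and all initial states with margin $\delta>0$. The infimum of the admissible numbers is denoted by $\kappa(\gamma)$.

The problem is to determine $\kappa(\gamma)$. The answer involves the following quantity.

**Definition 2.2.** Let $\mathcal G$ be strongly connected. For an ergodic invariant probability measure $\nu$ of (5) on $\mathcal K$, let

$$\chi(\nu)=\lim_{t\to\infty}\frac1t\int\log\|\Phi_E(t)\|_\infty\,\mathrm d\nu=\inf_{t>0}\frac1t\int\log\|\Phi_E(t)\|_\infty\,\mathrm d\nu ,$$

where the two expressions agree by subadditivity. Call $\nu$ *nontrivial* if it is not the point mass at $E=0$. The *escape exponent* $\mu_*$ is the infimum of $\chi(\nu)$ over all nontrivial ergodic $\nu$.

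For the point mass at an equilibrium $E$, the number $\chi$ is the Perron root of $M(E)$, that is, its largest real eigenvalue. Nonzero equilibria always exist, since the oscillators can be split between two antipodal points.

The first lemma is a uniform version of the local result of [7].

**Lemma 2.1.** Let $0<\gamma<\lambda$, or let $\gamma=\lambda$ and $\mathcal G$ be detailed balanced. There are $\eta,C>0$ such that $d(T)\le\eta$ implies $d(t)\le C\mathrm e^{-\gamma(t-T)}$ for all $t\ge0$.

**Proof.** Let $\Pi=I-\mathbf 1\beta^{\mathrm T}$. In both cases $\|\mathrm e^{-tL}\Pi\|\le C\mathrm e^{-\gamma t}$. The Frobenius norm $x=\|\Pi R\|_F$ is comparable to $d$, and $\|\Lambda(E)R\|_F\le Cx^2$. By (4) and variation of constants, $y(t)=\max_{T\le s\le t}\mathrm e^{\gamma(s-T)}x(s)$ satisfies

$$y(t)\le C_1x(T)+C_2y(t)^2$$

with $C_1\ge1$. If $x(T)$ is small enough, continuity gives $y(t)\le2C_1x(T)$ for all $t\ge T$. For $t\le T$, use $d(t)\le2$. $\square$

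**Lemma 2.2.** Let $\mathcal G$ be strongly connected. There are $b>1$ and $\omega,C>0$ such that the following hold for all $E\in\mathcal K$ and all solutions of (6).

(i) If $h(0)>0$ and $t\ge1$, then $\max_ih_i(t)\le b\min_ih_i(t)$.

(ii) If $t\ge 0$ and $\min_ih_i(t)\le0\le\max_ih_i(t)$, then $\|h(t)\|_\infty\le C\mathrm e^{-\omega t}\|\Phi_E(t)\|_\infty\|h(0)\|_\infty$.

**Proof.** By (7) and strong connectedness, the entries of all the matrices $\Phi_E(1)$ lie in one interval $[c,bc]$. This proves (i).

For (ii), let $g(t)=\Phi_E(t)\mathbf 1$ and $q_i=h_i/g_i$. For $s\le t$, the vector $q(t)$ is obtained from $q(s)$ by the stochastic matrix with entries $(\Phi_{E(s)}(t-s))_{ij}\,g_j(s)/g_i(t)$. If $t-s=1$, this entry is at least $g_j(s)/(b\sum_kg_k(s))$ for every $i$. Therefore

$$\max_iq_i(t)-\min_iq_i(t)\le2(1-1/b)^{\lfloor t\rfloor}\|h(0)\|_\infty .$$

Under the hypothesis of (ii), the left side is at least $\|q(t)\|_\infty$. Since $\|g(t)\|_\infty=\|\Phi_E(t)\|_\infty$, the claim follows. $\square$

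Besides the ergodic theorems of Kingman and Oseledets, which are recalled in [13], two classical results will be used.

**Lemma 2.3** (Stable manifold theorem, Section 6 of [13]). Let $f$ be a smooth diffeomorphism of a compact manifold, with an invariant probability measure. For almost every $x$ and every negative Lyapunov exponent $-\chi$ at $x$, the set

$$\Big\{y:\ \limsup_{j\to\infty}\tfrac1j\log\mathrm{dist}(f^jx,f^jy)\le-\chi\Big\}$$

is an immersed submanifold. Its tangent space at $x$ consists of the vectors with Lyapunov exponent at most $-\chi$.

**Lemma 2.4** (Łojasiewicz inequality [14]). Let $F$ be a real analytic function on a real analytic Riemannian manifold. Every point $x$ has a neighborhood on which $\|\nabla F\|\ge c|F-F(x)|^\vartheta$ for some $c>0$ and $\vartheta\in(0,1)$.

## 3. Dependence on the initial states

The starting point is that the errors, once divided by the heights, are dominated by the linear consensus dynamics on the whole hemisphere.

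**Lemma 3.1.** Suppose that $h_i(0)=v^{\mathrm T}r_i(0)>0$ for all $i$. For any fixed unit vector $p$, the functions $u_i=(1-p^{\mathrm T}r_i)/h_i$ satisfy $\dot u\le-Lu$. Consequently, $u(t)\le \mathrm e^{-tL}u(0)$.

**Proof.** Let $f_i=1-p^{\mathrm T}r_i=\frac12\|r_i-p\|^2$. From (4) and $M(E)\mathbf 1=\alpha(E)$, we get $\dot f=M(E)f-\alpha(E)$. Together with (6), this yields

$$h_i\dot u_i=\sum_la_{il}\,(f_l-e_{il}-u_ih_l).$$

The triangle inequality gives $e_{il}\ge(\sqrt{f_i}-\sqrt{f_l})^2$. Since $f_if_l=(u_ih_l)(u_lh_i)$, it follows that

$$f_l-e_{il}\le2\sqrt{f_if_l}-f_i\le u_ih_l+u_lh_i-u_ih_i .$$

Hence $\dot u_i\le\sum_la_{il}(u_l-u_i)$. The last assertion follows from $\mathrm e^{-tL}\ge0$. $\square$

### 3.1 The case of strongly connected digraphs

For states with positive heights, define a modified total error function by

$$W=\lambda_{\max}\left[\sqrt{\beta_i\beta_j}\Big(1+\frac{e_{ij}}{h_ih_j}\Big)\right]_{i,j=1}^m-1.\tag{9}$$

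Testing this symmetric matrix on the unit vector $(\sqrt{\beta_i})$ and using $h_i\le1$ gives

$$W\ge2V(E)\ge\hat\beta^2d^2.\tag{10}$$

**Theorem 3.1.** Assume that $\mathcal G$ is strongly connected and $h_i(0)=v^{\mathrm T}r_i(0)>0$ for all $i$. Then

$$2V(E(t))\le W(t)\le \mathrm e^{-\lambda_st}W(0)\le \mathrm e^{-\lambda_st}\sum_i\beta_i\big(h_i(0)^{-2}-1\big).\tag{11}$$

In particular, $d(t)\le\hat\beta^{-1}\delta^{-1}\mathrm e^{-\lambda_st/2}$.

**Proof.** Take $v$ as the last coordinate vector and write $r_i=(r_i',h_i)$. On $\mathbf R\times\mathbf R^{n-1}$, consider the Lorentz form $[X,Y]=X_0Y_0-X'^{\mathrm T}Y'$, the cone $\mathcal C=\{X:X_0\ge\|X'\|\}$ and the hyperboloid $\mathcal H=\{X\in\mathcal C:[X,X]=1\}$. The points $X_i=(1,r_i')/h_i$ lie on $\mathcal H$, and

$$[X_i,X_j]=1+\frac{e_{ij}}{h_ih_j}.$$

**Claim 1:** $1+W=\min_{Y\in\mathcal H}\sum_i\beta_i[Y,X_i]^2$.

The sum tends to infinity with $Y_0$, so it has a minimum $1+w$. Apply a Lorentz transformation that preserves $\mathcal C$ and sends a minimizer to $(1,0)$. In the new coordinates write $X_i=(g_i,z_i)$, where $g_i=\sqrt{1+\|z_i\|^2}$. Then

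$$\sum_i\beta_ig_i^2=1+w,\qquad\sum_i\beta_i\|z_i\|^2=w,\qquad\sum_i\beta_ig_iz_i=0,\tag{12}$$

where the last equation is the first-order condition at the minimizer. Hence $\sum_j\beta_j[X_i,X_j]g_j=(1+w)g_i$. So the positive matrix in (9) has the positive eigenvector $(\sqrt{\beta_i}g_i)$ with eigenvalue $1+w$. By the Perron–Frobenius theorem, $w=W$, and Claim 1 is proved.

Taking $Y=(1,0)$ in the original coordinates gives the last inequality of (11).

**Claim 2:** $W(t)\le\frac12(1+\mathrm e^{-2\lambda_st})W(0)$.

Let $\tilde X_i=\sum_j(\mathrm e^{-tL})_{ij}X_j(0)$. Lemma 3.1, applied to all unit vectors $p=(p',0)$, shows that

$$\tilde X_i-X_i(t)\in\mathcal C .$$

This relation remains true in the coordinates in which (12) holds at time $0$. Use the Euclidean norm of these coordinates. Any two vectors of $\mathcal C$ have a nonnegative Euclidean inner product, so $\|X_i(t)\|\le\|\tilde X_i\|$. Moreover, $\|X\|^2=2X_0^2-1$ on $\mathcal H$. Claim 1 therefore gives

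$$1+2W(t)\le\sum_i\beta_i\|X_i(t)\|^2\le\sum_i\beta_i\|\tilde X_i\|^2 .$$

Put $w=W(0)$, $\theta=\mathrm e^{-2\lambda_st}$ and $\bar X=\sum_i\beta_iX_i(0)=(\bar g,\bar z)$. The matrix $\mathrm e^{-tL}$ preserves $\beta$-means and, by (3), multiplies $\beta$-variances by at most $\theta$. Thus

$$1+2W(t)\le(1-\theta)\|\bar X\|^2+\theta(1+2w).\tag{13}$$

By (12), $\bar z=\sum_i\beta_i\big(1-\frac{\bar gg_i}{1+w}\big)z_i$. The Cauchy inequality yields

$$\|\bar z\|^2\le w\Big(1-\frac{\bar g^2}{1+w}\Big)\le1+w-\bar g^2 .$$

So $\|\bar X\|^2\le1+w$, and (13) proves Claim 2.

Apply Claim 2 on $N$ consecutive intervals of length $t/N$ and let $N\to\infty$. This gives $W(t)\le\mathrm e^{-\lambda_st}W(0)$. The remaining assertions follow from (10), with $v$ attaining the margin. $\square$

**Remark 3.1.** The vectors $r_i'/h_i$ are the gnomonic coordinates used in [5]. Hyperbolic geometry is applied in a different way to the all-to-all model in [15]. The choice of coordinates in (12) is a variant of Hersch's balancing argument [16].

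The next two lemmas show that $\mu_*$ is the slowest rate at which unsynchronized states leave the boundary of the hemisphere.

**Lemma 3.2.** Let $\mathcal G$ be strongly connected, $0<\mu<\mu_*$ and $\eta>0$. There is $c\in(0,1]$ such that $\Phi_E(T)\mathbf 1\ge c\,\mathrm e^{\mu T}\mathbf 1$ whenever the solution of (5) starting at $E\in\mathcal K$ satisfies $d\ge\eta$ on $[0,T]$.

**Proof.** Let $\ell(E,t)=\log\min_i(\Phi_E(t)\mathbf 1)_i$. This function is continuous and nonnegative, and

$$\ell(E,t+s)\ge\ell(E,t)+\ell(E(t),s).$$

Fix $\tau\ge1$. Divide $[0,T]$ into blocks of length $\tau$ starting from an offset in $[0,\tau)$, discard the two end pieces, and average over the offset. This gives

$$\ell(E,T)\ge\frac1\tau\int_0^{T-\tau}\ell(E(s),\tau)\,\mathrm ds .\tag{14}$$

If the lemma fails, there are trajectories with $d\ge\eta$ on $[0,T_k]$ and $\ell(E_k,T_k)\le\mu T_k-\log k$. Then $T_k\to\infty$. A subsequence of their normalized occupation measures converges weakly to an invariant probability measure $\nu$ carried by $\{d\ge\eta\}$. By (14) and Lemma 2.2(i),

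$$\mu\ge\frac1\tau\int\ell(E,\tau)\,\mathrm d\nu\ge\frac1\tau\int\log\|\Phi_E(\tau)\|_\infty\,\mathrm d\nu-\frac{\log b}{\tau}\ge\mu_*-\frac{\log b}{\tau}.$$

The last step uses the ergodic decomposition of $\nu$, almost all of whose components are nontrivial. Letting $\tau\to\infty$ contradicts $\mu<\mu_*$. $\square$

**Lemma 3.3.** Let $\mathcal G$ be strongly connected, and let $\nu$ be a nontrivial ergodic measure. Suppose that $\mathrm{rank}(\mathbf 1\mathbf 1^{\mathrm T}-E)\le k$ for $\nu$-almost every $E$, which is always true for $k=m$. If (8) holds for some $\kappa\ge0$, $\gamma>0$ and all initial states of positive margin in dimension $n=k+1$, then $\kappa\chi(\nu)\ge\gamma$.

**Proof.** We first check that $\chi=\chi(\nu)$ is positive. For $g=\Phi_E(t)\mathbf 1$, the inequality $x-1\ge\log x$ and $\beta^{\mathrm T}L=0$ give

$$\frac{\mathrm d}{\mathrm dt}\sum_i\beta_i\log g_i=\beta^{\mathrm T}\alpha(E(t))+\sum_{i,l}\beta_ia_{il}\Big(\frac{g_l}{g_i}-1\Big)\ge\beta^{\mathrm T}\alpha(E(t)).$$

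By strong connectedness, $\beta^{\mathrm T}\alpha(E)>0$ for $E\ne0$. Hence $\chi\ge\int\beta^{\mathrm T}\alpha\,\mathrm d\nu>0$.

Consider (1) in $\mathbf R^{k+1}$, with heights given by the last coordinate, and let $\mathcal N=\{h=0\}$. The flow on $\mathcal N$ commutes with $O(k)$, and the fibers of the map $R\mapsto E$ on $\mathcal N$ are $O(k)$-orbits. So the $O(k)$-invariant lift of $\nu$ to $\mathcal N$ is invariant under the flow. The reflection $h\mapsto-h$ is also a symmetry. Hence the linearized flow preserves the directions normal to $\mathcal N$, and by (6) it acts on them through $\Phi_E(t)$.

Choose $x\in\mathcal N$ typical for the lifted measure, with error trajectory $E_x(t)$. By the theorems of Kingman and Oseledets, there is a normal vector $\xi\ne0$ such that, as $t\to\infty$,

$$\|\Phi_{E_x(-t)}(t)\|_\infty=\mathrm e^{\chi t+o(t)},\qquad\|\Phi_{E_x(0)}(-t)\xi\|_\infty=\mathrm e^{-\chi t+o(t)} .$$

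Apply Lemma 2.3 to the inverse of the time-one map. The resulting manifold has $\xi$ as a tangent vector, so it contains a point $y\notin\mathcal N$. Let $E_y(t)$ and $h(t)\ne0$ be the errors and heights of the solution through $y$. Then

$$\|h(-t)\|_\infty+\|E_y(-t)-E_x(-t)\|_\infty\le\mathrm e^{-\chi t+o(t)}.\tag{15}$$

The matrices $M(E_y)$ and $M(E_x)$ differ by a diagonal matrix whose norm is integrable on $(-\infty,0]$. Their fundamental matrices from $-t$ to $0$ thus agree entrywise up to a bounded factor, and

$$\|\Phi_{E_y(-t)}(t)\|_\infty=\mathrm e^{\chi t+o(t)}.\tag{16}$$

Suppose that $\min_ih_i(-s)\le0\le\max_ih_i(-s)$ for some fixed $s\ge0$. Lemma 2.2(ii) on $[-t,-s]$, together with (15) and (16), gives $\|h(-s)\|_\infty\le\mathrm e^{-\omega t+o(t)}$. Letting $t\to\infty$ contradicts $h(-s)\ne0$. So, after a reflection if necessary, $h>0$ on $(-\infty,0]$. By Lemma 2.2(i) and (16),

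$$\min_ih_i(-t)\ge\frac{\|h(-t)\|_\infty}{b}\ge\frac{\|h(0)\|_\infty}{b\,\|\Phi_{E_y(-t)}(t)\|_\infty}=\mathrm e^{-\chi t+o(t)} .$$

This solution is not constant, by (15). Since synchronized states are equilibria, its diameter $d_y$ at time $0$ is positive. Now apply (8) with its state at time $-t$ as the initial state. This gives

$$0<d_y\le C\,\mathrm e^{(\kappa\chi-\gamma)t+o(t)},$$

which forces $\kappa\chi\ge\gamma$. $\square$

**Theorem 3.2.** If $\mathcal G$ is strongly connected, then $\mu_*\ge\lambda_s/2$ and

$$\kappa(\gamma)=\frac{\gamma}{\mu_*}\qquad\forall\ 0<\gamma<\lambda .$$

**Proof.** By Theorem 3.1, the number $1$ is admissible at the rate $\lambda_s/2$. So Lemma 3.3 gives $\mu_*\ge\lambda_s/2>0$. The same lemma gives $\kappa(\gamma)\ge\gamma/\mu_*$.

Conversely, let $0<\mu<\mu_*$ and take $\eta$ from Lemma 2.1. Let $v$ attain the margin, and let $T=\inf\{t\ge0:d(t)\le\eta\}$. For $t<T$, Lemma 3.2 yields

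$$\mathbf 1\ge h(t)\ge\delta\,\Phi_{E(0)}(t)\mathbf 1\ge c\delta\,\mathrm e^{\mu t}\mathbf 1.\tag{17}$$

Thus $T$ is finite and $\mathrm e^{\mu T}\le1/(c\delta)$. By Lemma 2.1, $d(t)\le C\delta^{-\gamma/\mu}\mathrm e^{-\gamma t}$. Letting $\mu\uparrow\mu_*$ completes the proof. $\square$

The asymptotic rate is $\lambda$, so one might expect a lower bound for $\mu_*$ proportional to $\lambda$. There is no such bound.

**Theorem 3.3.** For every $\varepsilon>0$ there is a strongly connected digraph with $A\mathbf 1=\mathbf 1$, $\lambda>1/2$ and $\mu_*\le\varepsilon$. For this digraph, (8) requires $\kappa\ge\gamma/\varepsilon$, even if it is imposed only for $n=2$.

**Proof.** Choose an integer $K\ge1$ with $\varepsilon(1+\varepsilon)^K\ge1$, and let

$$Q(z)=\exp\Big(z+\frac{z^2}2+\dots+\frac{z^K}K\Big)=\sum_{j\ge0}q_jz^j .$$

All these coefficients are positive. Put $q_j=0$ for $j<0$. From $Q'=(1+z+\dots+z^{K-1})Q$ we get $jq_j=q_{j-1}+\dots+q_{j-K}$, and hence

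$$(j+1)(q_{j+1}-q_j)=-q_{j-K},\qquad j\ge0 .$$

So $q_0=\dots=q_K=1$, and the sequence is nonincreasing for $j\ge0$. Since $Q$ is entire and has no zeros, there is $N>K$ such that $Q_N(z)=\sum_{j=0}^Nq_jz^j$ has no zeros in $|z|\le2$. Set $s_j=q_{j+1}/q_j$ for $0\le j<N$, and $s_N=0$.

Take the nodes $(j,\sigma)$ with $0\le j\le N$ and $\sigma=\pm1$. In row $(j,\sigma)$ of $A$, put the weight $s_j$ in column $(j+1,\sigma)$ and the weight $(1-s_j)/2$ in each of the columns $(0,1)$ and $(0,-1)$. The digraph is strongly connected and $L=I-A$. There are no loops, because $s_0=1$.

**Claim 1:** $\lambda>1/2$.

On vectors that are odd in $\sigma$, the matrix $A$ acts as a nilpotent weighted shift. An even eigenvector with eigenvalue $1/z$ satisfies

$$x_j=z\big(s_jx_{j+1}+(1-s_j)x_0\big),\qquad0\le j\le N .$$

Here $x_0\ne0$, since otherwise backward induction gives $x=0$. Multiplying by $q_jz^j$ and summing over $j$ yields $(1-z)Q_N(z)=0$. So every eigenvalue of $A$ other than $1$ has modulus less than $1/2$, which proves Claim 1.

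**Claim 2:** $M(E)$ has Perron root at most $\varepsilon$ at the equilibrium $r_{(j,\sigma)}=\sigma p$, where $p$ is a unit vector.

At this equilibrium $\alpha_{(j,\sigma)}=1-s_j$. For the positive even vector $\varphi_j=(1+\varepsilon)^{\min\{j,K\}}$,

$$(M(E)\varphi)_j=s_j(\varphi_{j+1}-\varphi_j)+(1-s_j)\varphi_0 .$$

For $j<K$, this equals $\varepsilon\varphi_j$. For $j\ge K$, it equals $1-s_j\le1\le\varepsilon\varphi_j$. So $M(E)\varphi\le\varepsilon\varphi$, which proves Claim 2.

Hence $\mu_*\le\varepsilon$. The last assertion follows from Lemma 3.3 with $k=1$. $\square$

**Remark 3.2.** A related linear phenomenon is known: the eigenvalue gap of a nonsymmetric nonnegative matrix can be much larger than its edge expansion [17]. For linear consensus on a fixed digraph, nonnormality only enlarges the constant in a bound at a rate $\gamma<\lambda$. For (1), the direction of the edges can change the power of $1/\delta$.

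### 3.2 The case of detailed balanced digraphs

**Theorem 3.4.** If $\mathcal G$ is strongly connected and detailed balanced, then there is $C$, depending only on $A$, such that

$$d(t)\le\frac C\delta\,\mathrm e^{-\lambda t}\qquad\forall\,t\ge0$$

for all $n$ and all initial states with margin $\delta>0$. In particular, $\mu_*\ge\lambda$.

**Proof.** Let $S(t)=\max_i\|\dot r_i(t)\|$.

**Claim 1:** $\int_0^\infty S(t)\,\mathrm dt\le C$.

This is the length estimate of Łojasiewicz. A solution stays in the span of its initial states, so it suffices to take $n=m$. By detailed balance, (1) is the negative gradient flow of $F=\frac12\beta^{\mathrm T}\alpha(E)$ for the metric $\sum_i\beta_i\|\mathrm dr_i\|^2$. Lemma 2.4 and compactness give finitely many numbers $F_j$ and one $\vartheta\in(0,1)$ such that $\|\nabla F\|\ge c\min_j|F-F_j|^\vartheta$ everywhere. The length of a nonconstant trajectory is $\int|\mathrm dF|/\|\nabla F\|$. Since $F$ is monotone along it, this is at most

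$$\frac1c\int_0^{\max F}\Big(\min_j|x-F_j|\Big)^{-\vartheta}\mathrm dx<\infty .$$

**Claim 2:** The vector $f=E\beta$ satisfies $\langle f,M(E)f\rangle\ge\lambda\langle f,f\rangle-3S$.

Let $\rho=\sum_i\beta_ir_i$ and $y=R\rho$, so that $f=\mathbf 1-y$ and $0\le f_i\le2$. Since $|y_i|\le\|\rho\|$,

$$\langle f,f\rangle=1-2\|\rho\|^2+\langle y,y\rangle\le1-\|\rho\|^2=2V(E).$$

The matrix $M=M(E)$ is self-adjoint, and $My=\dot R\rho$ by (4). Hence

$$\langle f,Mf\rangle=\langle\mathbf 1,M\mathbf 1\rangle-\langle\mathbf 1+f,My\rangle\ge\beta^{\mathrm T}\alpha(E)-3S .$$

Applying (3) to each coordinate gives

$$\beta^{\mathrm T}\alpha(E)=\frac12\sum_{i,l}\beta_ia_{il}\|r_i-r_l\|^2\ge\lambda\sum_i\beta_i\|r_i-\rho\|^2=2\lambda V(E),$$

and Claim 2 follows.

Now take $\eta$ from Lemma 2.1 with $\gamma=\lambda$. Let $T=\inf\{t\ge0:d(t)\le\eta\}$, and let $v$ attain the margin. For $t<T$, we have $\langle f,\mathbf 1\rangle=2V(E)\ge\hat\beta^2\eta^2$, so $\langle f,f\rangle$ is bounded away from zero. Also $|\dot f_i|\le2S$. Therefore the weights $w_i=\beta_if_i^2/\langle f,f\rangle$ satisfy

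$$\sum_iw_i=1,\qquad\sum_i\dot w_i=0,\qquad\sum_i|\dot w_i|\le CS .$$

Let $H=\sum_iw_i\log h_i$. Detailed balance and the inequality $f_i^2h_l/h_i+f_l^2h_i/h_l\ge2f_if_l$ give the Picone inequality

$$\sum_i\beta_if_i^2\frac{(Mh)_i}{h_i}\ge\langle f,Mf\rangle .$$

For $t\ge1$, the numbers $\log h_i$ differ by at most $\log b$, by Lemma 2.2(i). Together with Claim 2, this shows that

$$\dot H=\sum_iw_i\frac{(Mh)_i}{h_i}+\sum_i\dot w_i\log h_i\ge\lambda-CS,\qquad1\le t<T .$$

Since $\log\delta\le H\le0$, Claim 1 yields $\lambda T\le\log(1/\delta)+C$. Lemma 2.1 now gives the stated bound, and Lemma 3.3 gives $\mu_*\ge\lambda$. $\square$

**Remark 3.3.** Under detailed balance, $F$ is a function of $E$ that strictly decreases along nonconstant solutions of (1). So the ergodic measures are point masses at equilibria, and $\mu_*$ is the infimum of $\lambda_{\max}(M(E))$ over the unsynchronized equilibria. Thus every such equilibrium repels in a new spatial direction at least as fast as synchronization attracts. Instability arguments such as those in [11,18] move all oscillators toward one direction. This corresponds to the test vector $\mathbf 1$, for which the computation above gives the lower bound $2\lambda V(E)$. The test vector $E\beta$ removes the factor $2V(E)$.

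### 3.3 The case of digraphs admitting spanning trees

Let $\mathcal G_1$ be the strongly connected component formed by the root nodes. After the nodes are reordered,

$$L=\begin{bmatrix}L_1&0\\-A_{21}&L_{22}\end{bmatrix},$$

where $L_1$ is the Laplacian of $\mathcal G_1$, $A_{21}\ge0$, and all eigenvalues of $L_{22}$ have real part at least $\lambda$. Let $\mu_1$ be the escape exponent of $\mathcal G_1$, with $\mu_1=\infty$ if there is only one root.

**Theorem 3.5.** If $\mathcal G$ has a spanning tree and $0<\gamma<\lambda$, then

$$\frac\gamma{\mu_1}\le\kappa(\gamma)\le\max\Big\{1,\frac\gamma{\mu_1}\Big\}.$$

If $\mathcal G_1$ is a single node or is detailed balanced, then $d(t)\le C\delta^{-1}\mathrm e^{-\gamma t}$ for all initial states with margin $\delta>0$.

**Proof.** The roots evolve independently of the other nodes. Placing all other oscillators initially at the position of one root does not change the margin. So the lower bound follows from Theorem 3.2, and it is trivial for a single root.

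For the upper bound, let $0<\mu\le\gamma$ with $\mu<\mu_1$, and let $v$ attain the margin. We first show that the roots converge to a unit vector $p$, and that $u_i=(1-p^{\mathrm T}r_i)/h_i$ satisfies

$$u_i(t)\le C\delta^{-1}\mathrm e^{-\mu t}\tag{18}$$

for each root $i$. A single root is constant, so $u_i=0$ in that case. Otherwise, let $T$ be the first time at which the diameter of the roots is at most the threshold of Lemma 2.1 for $\mathcal G_1$. By (17) and the monotonicity of the smallest root height,

$$h_i(t)\ge c\delta\,\mathrm e^{\mu\min\{t,T\}} .$$

This gives (18) for $t\le T$. The speed of a root is at most $D$ times the diameter of the roots. Hence Lemma 2.1 gives a common limit $p$, with $1-p^{\mathrm T}r_i(t)\le C\mathrm e^{-2\gamma(t-T)}$. This gives (18) for $t\ge T$.

Split $u=(u^{(1)},u^{(2)})$ according to the blocks of $L$. By Lemma 3.1 and $\mathrm e^{-tL_{22}}\ge0$,

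$$u^{(2)}(t)\le\mathrm e^{-tL_{22}}u^{(2)}(0)+\int_0^t\mathrm e^{-(t-s)L_{22}}A_{21}u^{(1)}(s)\,\mathrm ds .$$

Since $u_i(0)\le2/\delta$ and $\mu<\lambda$, inequality (18) holds for all nodes. Because $\|r_i-p\|^2\le2u_i$, the whole network reaches the threshold of Lemma 2.1 at a time $T'$ with $\mathrm e^{\mu T'}\le C/\delta$. So $\gamma/\mu$ is admissible at the rate $\gamma$.

If $\mu_1\le\gamma$, let $\mu\uparrow\mu_1$. If $\mu_1>\gamma$, take $\mu=\gamma$. The latter case includes a single root. It also includes a detailed balanced $\mathcal G_1$, for which $\mu_1\ge\lambda$ by Theorem 3.4. $\square$

If a common term $\Omega r_i$ with $\Omega^{\mathrm T}=-\Omega$ is added to (1), then $\mathrm e^{-t\Omega}r_i(t)$ solves (1) with the same initial states and errors. So all the bounds on $d(t)$, and their optimality, carry over to that model.

## 4. Examples

**Example 4.1 (Vertex-transitive graphs).** Let $\mathcal G$ be connected, undirected and vertex-transitive. The orthogonal projection onto the $\lambda$-eigenspace of $L$ has constant diagonal. So a multiple of it is the Gram matrix of unit vectors $r_i$ with $LR=\lambda R$. For these vectors,

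$$\alpha_i(E)=(LRR^{\mathrm T})_{ii}=\lambda,\qquad M(E)=\lambda I-L .$$

They form an unsynchronized equilibrium with Perron root $\lambda$. Theorems 3.2 and 3.4 give $\mu_*=\lambda$ and $\kappa(\gamma)=\gamma/\lambda$ for $0<\gamma<\lambda$. By Lemma 3.3, the power $\delta^{-1}$ in Theorem 3.4 cannot be improved for any of these graphs.

**Example 4.2 (Paths).** Consider the undirected path with $m$ nodes and unit weights. Starting from an end node, one finds that $r_i=\pm r_1$ at every equilibrium. An unsynchronized equilibrium has two adjacent antipodal nodes $i,j$, and then $M_{ii}\ge0$, $M_{jj}\ge0$ and $M_{ij}=M_{ji}=1$. By Remark 3.3, $\mu_*\ge1$. Since $\lambda=2-2\cos(\pi/m)$, we obtain $\kappa(\gamma)<\pi^2/m^2$ for all $0<\gamma<\lambda$. So the exponent can also be much smaller than one.

**Example 4.3 (Three oscillators).** Let

$$A=\begin{bmatrix}0&3&0\\0&0&2\\1&1&0\end{bmatrix},\qquad\beta=\tfrac17(1,3,3)^{\mathrm T}.$$

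The nonzero eigenvalues of $L$ are $(7\pm\mathrm i\sqrt7)/2$, and

$$\langle x,Lx\rangle=\tfrac72\sum_{i<j}\beta_i\beta_j(x_i-x_j)^2 .$$

Hence $\lambda=\lambda_s=7/2$. At the equilibrium $-r_1=r_2=r_3$,

$$M(E)=\begin{bmatrix}3&3&0\\0&-2&2\\1&1&0\end{bmatrix}$$

has the characteristic polynomial $z(z^2-z-8)$. Therefore $\mu_*\le(1+\sqrt{33})/2<3.38$. By Lemma 3.3, the prefactor $C/\delta$ fails on the circle for every $\gamma\in[3.38,3.5)$. Thus the two-oscillator law already breaks down for three oscillators, and $\lambda_s/2$ cannot be replaced by $\lambda_s$ in Theorem 3.2.

## 5. Conclusions

For the high-dimensional Kuramoto model with identical oscillators under a strongly connected digraph, the optimal power of $1/\delta$ in the dimension-free synchronization estimate at a rate $\gamma<\lambda$ has been determined as $\gamma/\mu_*$. It is at most one under detailed balance, at most $2\gamma/\lambda_s$ in general, and not bounded by any function of $\gamma/\lambda$. For digraphs admitting spanning trees, any power above one is determined by the root component.

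Three points are not settled here. The best universal constant $c$ in $\mu_*\ge c\lambda_s$ is only shown to lie between $1/2$ and $(1+\sqrt{33})/7$. It is not decided in general whether the infimum $\kappa(\gamma)$ is itself admissible. For digraphs that are not strongly connected, $\kappa(\gamma)$ is only located in $[\gamma/\mu_1,1]$ when $\gamma<\mu_1$.
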